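# How many labels reveal that labels are informative? Testing and estimating the missing-data mechanism by weak learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised learning, some classes are often labeled more readily than others. Detecting and correcting this bias usually relies on a classifier, which must itself be learned from the few available labels. We characterize what is achievable in this situation, for an arbitrary model and at every sample size. With about $m$ labels, the minimax radius for testing whether labels are informative and the minimax error for estimating the mechanism are both of order $\min\{1,1/(\sigma^\star\sqrt m)\}$, up to a constant rescaling of the sample size. Here $\sigma^\star$ is the smallest singular value of the best normalized confusion matrix that can be *learned* from the sample. A simple moment estimator with learned features is therefore minimax optimal in every model, and testing is never easier than estimation. The proof turns any test into a classifier at a constant cost in sample size. As applications, we obtain the exact order of the label complexity for sparse logistic regression and for a family of small neural networks.

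## 1 Introduction

Features are often cheap to collect, while labels require the time of an expert. Semi-supervised learning (SSL) uses both labeled and unlabeled examples, usually on the premise that the labeled ones were picked at random. An expert who mostly annotates severe cases breaks this premise. The labels are then informative, or Missing Not At Random (MNAR), as opposed to Missing Completely At Random (MCAR).

Sportisse et al. (2023) study the case where the probability $\phi_k$ of being labeled depends only on the class $k$. They debias SSL algorithms using an estimate of $\phi$, and propose a likelihood ratio test of MCAR. Their guarantees hold for a frozen classifier, and they ask for a theory without this restriction. The difficulty is that labels are scarce and models are large, so the classifier may be far from the truth. It is then unclear how well $\phi$ can be estimated, whether a classifier should be used at all, and whether informative labels can be detected before they can be corrected.

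Outside SSL, the features would be called a shadow variable (D'Haultfœuille, 2010; Wang et al., 2014), and the problem is a form of label shift. Given a classifier, Lipton et al. (2018) and Garg et al. (2020) bound the estimation error through the conditioning of a matrix built from it. Vaz et al. (2019) prove a parametric lower bound, which is attained when a separating function is known in advance. Semiparametric theory (Tian et al., 2023) treats a fixed distribution asymptotically, and Bücker (2026) lets the relevance of a given shadow variable vanish. Gerber et al. (2023b) bound the sample complexity of a two-class testing problem under kernel separation. To our knowledge, no result gives the optimal accuracy for a general model in which the classifier may be only barely learnable.

Our contributions are the following.

- We show that any test of MCAR can be converted into a learning algorithm, with a constant loss in sample size and the optimal dependence on the testing radius (Theorem 4.1).
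- We deduce that testing, estimating the mechanism and weakly learning a classifier are equivalent for every model (Theorem 4.2). No smoothness, convexity, complexity bound or identifiability is assumed.
- We show that the same quantity limits any method of debiasing (Corollary 4.3).
- We compute the label complexity of two models (Section 5). For logistic regression in dimension $d$, order $\sqrt d$ labels are necessary and sufficient at fixed accuracy and signal strength. Some networks with $O(d)$ weights need order $d$.

## 2 Informative labels

### 2.1 Missing-data mechanism

We observe $n$ independent copies of $z=(x,o)$. The features $x$ lie in any measurable space, the label is $y\in\{1,\dots,K\}$ with $K\ge2$, and $r\in\{0,1\}$ indicates whether $y$ is observed. We set $o=ry$, so $o=0$ marks a missing label. Fix $\Gamma>1$, $\eta\in(0,1/2)$, a labeling rate $\rho\in(0,1/2]$, and an **arbitrary** nonempty set $\mathcal P$ of distributions of features and labels.

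**A1.** The labels are self-masked: $r\perp x\mid y$, and $\phi_k=\mathbb P(r=1\mid y=k)\in[\rho/\Gamma,\rho]$.

**A2.** The model holds up to a little label noise: $(x,y^\circ)\sim P\in\mathcal P$ and $\mathbb P(y=k\mid y^\circ=j,x)=N_{jk}$, for an unknown stochastic matrix $N$ with $N_{jj}\ge1-\eta$.

An *instance* is a triple $(P,N,\phi)$. The expected number of labels is of order $m=n\rho$. The positive constants $c,C$ may change from line to line and depend only on $(K,\Gamma,\eta)$. They never depend on $\mathcal P$, $n$ or $\rho$.

Write $e_1,\dots,e_K$ for the canonical basis, $e_0=0$, and $|\cdot|$ for the Euclidean norm. Define $u_k(x)=\mathbb P(o=k\mid x)/\rho$ and $v_k=\rho/\phi_k\in[1,\Gamma]$. Assumption A1 gives $v_ku_k(x)=\mathbb P(y=k\mid x)$, so
$$v\cdot u(x)=1,\qquad \textstyle\sum_k u_k(x)\le1.\tag{1}$$

### 2.2 Three minimax problems

All procedures may be randomized, and each guarantee below must hold for every instance.

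**Testing.** A test has radius $\delta$ if it accepts with probability at least $3/4$ when $\phi_1=\dots=\phi_K$, and rejects with probability at least $3/4$ when $\max_k\phi_k\ge(1+\delta)\min_k\phi_k$. Let $\delta_{\rm test}(n)$ be the infimum of the achievable radii.

**Estimation.** Let $\delta_{\rm est}(n)$ be the infimum of the $\delta$ for which some estimator satisfies $\max_k|\hat\phi_k/\phi_k-1|\le\delta$ with probability at least $3/4$.

**Weak learning.** A learner returns a function $g$ of the features with values in $\mathbb R^K$, for example a vector of class scores. With $\|g\|^2=\mathbb E|g(x)|^2$, its *strength* is
$$\sigma(g)=s_{\min}\big(\mathbb E[g(x)e_y^\top]\big)\big/\|g\|\in[0,1].$$
Here $s_{\min}$ is the smallest singular value, and $\sigma(g)=0$ if $\|g\|\in\{0,\infty\}$. Let $\sigma^\star(n)$ be the supremum of the $s$ for which some learner achieves $\sigma(g)\ge s$ with probability at least $0.9$. Set
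$$\Delta(n)=\min\Big\{1,\ \frac1{\sigma^\star(n)\sqrt{n\rho}}\Big\}.$$

Strength measures out-of-sample correlation. For instance, let $K=2$ and $g=(1,g_0)$, where $g_0$ has mean $0$ and variance $1$. The matrix above has norm at most $\sqrt2$, and computing its determinant gives
$$\sigma(g)\ge\tfrac12\big|\mathrm{Cov}(g_0(x),\mathbb 1_{y=1})\big|\ge\tfrac12\big|\mathbb E[g_0u_1]\big|.\tag{2}$$

**Remark 2.1 (Role of A2).** The constant $\eta$ may be arbitrarily small, but it cannot be zero. Suppose $\eta=0$ and $\mathcal P$ consists of one balanced distribution with $x\perp y$. Then label counts reveal $\phi$, although $\sigma^\star=0$. Assumption A2 rules out answers that rest on such exact prior knowledge.

## 3 Estimating the mechanism from a classifier

Equation (1) suggests a moment estimator. It is the estimator of Lipton et al. (2018) and Vaz et al. (2019), written for missing labels.

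> **Algorithm 1 (Moment estimator with learned features).**
> 1. Learn $g$ from $n$ observations.
> 2. On $n$ other observations, compute $\hat M=\frac1m\sum_i g(x_i)e_{o_i}^\top$ and $\bar g=\frac1n\sum_i g(x_i)$.
> 3. Let $\hat v$ be $\hat M^{-1}\bar g$ clipped to $[1,\Gamma]^K$, or any point of this cube if $\hat M$ is singular. Return $\hat\phi_k=\rho/\hat v_k$.

Its analysis is standard, and we include it for completeness.

**Proposition 3.1 (Upper bounds).** $\delta_{\rm est}(2n)\le C\Delta(n)$ *and* $\delta_{\rm test}(n)\le C\delta_{\rm est}(n)$.

*Proof.* Condition on $g$ with $\sigma(g)\ge s>0$, and rescale so that $\|g\|=1$. The matrix $M=\mathbb E[gu^\top]$ has $s_{\min}(M)\ge s/\Gamma$. By (1), $\hat M-M$ and $\bar g-\hat Mv$ are centered, with
$$\mathbb E\|\hat M-M\|_F^2\le1/m,\qquad \mathbb E|\bar g-\hat Mv|^2\le\Gamma/m.$$
With probability at least $0.9$, both norms are at most $C/\sqrt m$. If $s\sqrt m$ exceeds a large constant, this gives $|\hat v-v|\le C/(s\sqrt m)$. Clipping always gives $|\hat v-v|\le C$. Since $|\hat\phi_k/\phi_k-1|\le|\hat v-v|$ and $0.9^2>3/4$, the first bound follows.

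Given an estimator of accuracy $\delta\le1/3$, reject when $\max\hat\phi_k>(1+3\delta)\min\hat\phi_k$. This test has radius $10\delta$. For $\delta>1/3$, use $\delta_{\rm test}\le\Gamma-1$. ∎

## 4 Learning a classifier from a test

### 4.1 Theoretical results

Our main result reverses Proposition 3.1. It holds separately for each distribution $P$, and is proved in Appendices A to C.

**Theorem 4.1 (From a test to a classifier).** *There are constants $\delta_0,c>0$ and an integer $L_0$, depending only on $(K,\Gamma,\eta)$, with the following property. From any test on $n$ observations and any $\delta\in(0,\delta_0]$, one can build a learner on $L_0n$ observations. For every $P$ such that the test has radius $\delta$ over the instances $(P,N,\phi)$, the learner satisfies*
$$\sigma(g)\ge\frac{c}{\delta\sqrt m}$$
*with probability at least $0.9$ on each of these instances.*

**Theorem 4.2 (Equivalence of the three problems).** *Under A1 and A2, for every $\mathcal P$, $\rho$ and $n$,*
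$$\delta_{\rm test}(n)\le C\,\delta_{\rm est}(n),\qquad \delta_{\rm est}(2n)\le C\,\Delta(n),\qquad \Delta(L_0n)\le C\,\delta_{\rm test}(n).$$

*Proof.* The first two bounds are Proposition 3.1. The third is trivial if $\delta_{\rm test}(n)\ge\delta_0$. Otherwise, apply Theorem 4.1 and let $\delta\downarrow\delta_{\rm test}(n)$. ∎

Thus Algorithm 1, run with the best learner, is minimax optimal in every model, up to constants in the error and the sample size. Joint maximum likelihood, higher-order bias corrections and methods that avoid classifiers cannot improve on it by more than these constants. Likewise, a cluster assumption or a large unlabeled sample helps only to the extent that it increases $\sigma^\star$.

### 4.2 Extracting the classifier

The classifier scores a point $x$ by the change in the acceptance probability of the test when $x$ receives a label. To show that this score is informative, we randomly relabel the data, using a parameter $t\in\mathbb R^K$ that moves the mechanism. A test of radius $\delta$ forces the acceptance probability to have slope of order $1/\delta$ somewhere. Bessel's inequality bounds the norm of the score. After averaging over subsamples, the slope equals $\sqrt m$ times the correlation of the score with the labels, up to an error of order one.

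Two obstacles remain. First, relabeling may take the data outside the model, so we undo it with a signed correction whose variance is controlled by the same averaging. Second, the value of $t$ that makes the labels MCAR is unknown, and the test may accept only in a very thin set around it. A union bound over a grid would cost a factor $\log m$. We avoid this by locating the value one direction at a time, using the features already found.

**Comparison with earlier reductions.** Vadhan (2017) and Kothari and Livni (2018) turn algorithms that distinguish true labels from random ones into learners. Their hybrid argument gives an advantage of order $1/n$, which would make Proposition 3.1 vacuous. Gerber et al. (2023a) show that classifier-based tests are minimax optimal for several specific families. Structure-agnostic lower bounds (Balakrishnan et al., 2023) take the worst case over all nuisance functions near a pilot estimate, so they leave open that a given model allows better rates. Theorem 4.2 holds within each model.

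Our proof borrows the variance formula of Hoeffding (1948), the stabilizing effect of subsample averaging (see Soloff et al., 2024), and the unbiased inversion of label noise (Natarajan et al., 2013).

### 4.3 Debiasing SSL algorithms

Sportisse et al. (2023) debias a loss $\ell$ through $\hat{\mathcal R}_\phi(\theta)$, the empirical mean of $r\,\ell(\theta;x,y)/\phi_y$. Any method that estimates risks must in particular estimate the class probabilities, since these determine the error rates of constant classifiers.

**Corollary 4.3 (Cost of an unknown mechanism).**

*(a) There is an estimator $\hat\phi$ on $2n$ observations such that, with probability at least $3/4$, $|\hat{\mathcal R}_{\hat\phi}(\theta)-\hat{\mathcal R}_\phi(\theta)|\le C\Delta(n)\hat{\mathcal R}_\phi(\theta)$ for all nonnegative losses and all $\theta$.*

*(b) Suppose that every class has probability at least $\pi_0>0$ under every $P\in\mathcal P$. If some method on $n$ observations estimates all the $\mathbb P(y=k)$ within $\delta$ with probability at least $0.8$ on every instance, then $\Delta(L_0n)\le C'(\delta+m^{-1/2})$, where $C'$ also depends on $\pi_0$.*

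*Proof.* For (a), Algorithm 1 gives $|\phi_k/\hat\phi_k-1|\le C\Delta(n)$. For (b), the counts $m^{-1}\sum_i\mathbb 1_{o_i=k}$ estimate all the $\mathbb P(y=k)\phi_k/\rho$ within $\sqrt{20/m}$ with probability at least $0.95$. If $\delta\le\pi_0/4$, dividing by the estimated class probabilities gives $\delta_{\rm est}(n)\le C'(\delta+m^{-1/2})$, and Theorem 4.2 applies. Otherwise the claim is trivial. ∎

## 5 Label complexity of two models

Let $m^\star(\delta)$ be the smallest $n\rho$ with $\delta_{\rm test}(n)\le\delta$. The two results below take $K=2$ and $\delta$ at most a small constant. They also hold with $\delta_{\rm est}$ in place of $\delta_{\rm test}$, and are proved in Appendix D.

**Proposition 5.1 (Sparse logistic regression).** *Let $x\sim\mathcal N(0,I_d)$ and $P(y^\circ=1\mid x)=(1+e^{-\theta\cdot x})^{-1}$, where $|\theta|=\nu\in(0,1]$ and $\theta$ has at most $s\le d$ nonzero entries. Then*
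$$m^\star(\delta)\asymp\frac1{\nu^2}\left[\frac1{\delta^2}+s\log\Big(1+\frac{\sqrt d}{s\delta}\Big)\right].$$

The first term is the classical parametric cost. As $\delta$ decreases from a constant to $s^{-1/2}$, the second moves from the threshold for detecting a sparse signal (Ingster et al., 2010) to the threshold for estimating it.

For $s=d$ and $\nu=1$, the complexity is $\delta^{-2}+\sqrt d/\delta$. The mechanism can then be estimated with far fewer labels than parameters. The scale $\sqrt d$ also appears in the estimation of learnability (Kong and Valiant, 2018) and with many weak instruments (Mikusheva and Sun, 2022). Other models offer no such saving.

**Proposition 5.2 (Parity networks).** *Let $x$ be uniform on $\{-1,1\}^d$ and $P(y^\circ=1\mid x)=\frac12+\frac14\prod_{j\in S}x_j$, for an unknown nonempty set $S$. Then $m^\star(\delta)\asymp\delta^{-2}+d$.*

Each of these classifiers is computed by one linear unit followed by $O(d)$ ReLU units, so it has $O(d)$ weights.

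## 6 Conclusion

In any model, informative labels can be detected and corrected as soon as a sufficiently correlated classifier can be learned, and no sooner. Our reduction concerns sample size and is not computationally efficient. We have also not optimized the dependence of the constants on $K$, $\Gamma$ and $\eta$, which would matter for long-tailed problems with many classes.

## A Three lemmas

For a scalar function $g$, let $\lambda(g)=\sqrt m\,\mathbb E[g(x)u(x)]\in\mathbb R^K$, where the expectation is over a new point $x$. For $g=(g_1,\dots,g_K)$, let $\Lambda(g)$ be the matrix with rows $\lambda(g_j)$. By (1) and $v_k\ge1$, we have in these two cases
$$\lambda(g)\cdot v=\sqrt m\,\mathbb Eg,\qquad \sigma(g)\ge\frac{s_{\min}(\Lambda(g))}{\sqrt m\,\|g\|}.\tag{3}$$

We identify a test with its acceptance probability given the data. Averaging over permutations makes this function symmetric.

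Let $H$ be a symmetric, square-integrable, possibly vector-valued function of $n$ observations. Write $H=\sum_{S\subseteq[n]}H_S$ for its orthogonal Hoeffding decomposition, and $U[H]$ for its average over all $n$-subsets of $Ln$ observations. Hoeffding's variance formula reads
$$\mathbb E|U[H]-\mathbb EH|^2=\sum_{S\ne\emptyset}\frac{\binom n{|S|}}{\binom{Ln}{|S|}}\mathbb E|H_S|^2\le\sum_{S\neq\emptyset}L^{-|S|}\,\mathbb E|H_S|^2.\tag{4}$$

### A.1 Sensitivity to relabeling

For $t\in[0,1/4]^K$, set $t_0=0$ and *relabel* each observation independently as follows. With probability $1/2$, keep $o$. Otherwise, replace it by $1$ with probability $\rho+t_o$, and by $0$ with the remaining probability. The resulting law $Q_t$ has label probabilities $\rho u_t(x)$, where
$$u_t=\tfrac12u+\tfrac12(1+t\cdot u)\,e_1.\tag{5}$$
For a symmetric statistic $F\in[0,1]$ of $n$ observations, let $\mu(t)=\mathbb E_{Q_t}F$.

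**Lemma A.1 (Slopes are correlations).** *From $F$ and $Ln$ original observations, $L\ge2$, one can compute a polynomial $\hat\mu$, with values in $[0,1]$ on the cube, and scalar functions $g_t$ with the following properties. For every $t$, the vector $W_t=\nabla\hat\mu(t)-\lambda(g_t)$ is centered, and*
$$\mathbb E\hat\mu(t)=\mu(t),\qquad \mathrm{Var}\,\hat\mu(t)\le1/L,\qquad \mathbb E\|g_t\|^2\le1,\qquad \mathbb E|W_t|^2\le1.$$

*Proof.* Let $z_i'$ be the relabeled version of $z_i$. Set $f_t=\mathbb E[F(z'_{1:n})\mid z_{1:n}]$ and $\hat\mu(t)=U[f_t]$. The claims on its mean and variance follow from (4). Define
$$\gamma_t(x;z_{2:n})=\mathbb E\big[F((x,1),z'_{2:n})-F((x,0),z'_{2:n})\mid z_{2:n}\big],$$
and write $\gamma_i=\gamma_t(x_i;z_{-i})$, which does not depend on $o_i$. Differentiating the relabeling probabilities gives $\nabla_t f_t=\frac12\sum_i\gamma_ie_{o_i}$.

Given $z_{1:n}$, the new labels are independent, and each takes each of the values $0$ and $1$ with probability at least $\rho/4$. The conditional mean of $F$ given the $i$th new label therefore has variance at least $\rho\gamma_i^2/8$. By Bessel's inequality, these variances sum to at most $\mathrm{Var}(F\mid z_{1:n})\le1/4$. Hence
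$$\textstyle\sum_i\gamma_i^2\le2/\rho.\tag{6}$$

Let $g_t(x)$ be $\sqrt m/2$ times the average of $\gamma_t(x;\cdot)$ over all $(n-1)$-subsets of the sample. Jensen's inequality, symmetry and (6) give $\mathbb E\|g_t\|^2\le\frac m4\mathbb E\gamma_1^2\le\frac12$. Moreover,
$$\lambda(g_t)=U\Big[\tfrac12\sum_i\mathbb E(\gamma_ie_{o_i}\mid z_{-i})\Big].$$
Thus $W_t=U[H]$, where $H=\sum_id_i$ and $d_i=\frac12\big(\gamma_ie_{o_i}-\mathbb E(\gamma_ie_{o_i}\mid z_{-i})\big)$.

Since $\mathbb E[d_i\mid z_{-i}]=0$, we have $(d_i)_S=0$ unless $i\in S$. So $\mathbb EH=0$ and $\mathbb E|H_S|^2\le|S|\sum_{i\in S}\mathbb E|(d_i)_S|^2$. Using (4), $jL^{-j}\le1$ and (6),
$$\mathbb E|W_t|^2\le\sum_i\mathbb E|d_i|^2\le\tfrac14\sum_i\mathbb E[\gamma_i^2\mathbb 1_{o_i\ne0}]\le\tfrac\rho4\sum_i\mathbb E\gamma_i^2\le\tfrac12.\qquad∎$$

### A.2 Undoing a linear change of the labels

**Lemma A.2 (Signed correction).** *Let $Q',Q''$ have the same law of $x$ and label probabilities $\rho u'$ and $\rho u''$, where $u''=B^\top u'$. Suppose that $\|B\|\le C$, $\sum_ku'_k\le2$, $u''_k\ge c$ for all $k$, and $Q''(o=0\mid x)\ge1/2$. Let $F_0\in[0,1]$ be a symmetric statistic of $n$ observations. There is a constant $C_1$ such that, for $L\ge C_1$, some statistic of $Ln$ observations from $Q'$ has mean $\mathbb E_{Q''}F_0$ and variance at most $C_1/L$. This statistic is built from $F_0$ and $B$ alone.*

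*Proof.* For a function $\psi$ of one observation, set $T\psi(x,0)=\psi(x,0)$ and
$$T\psi(x,j)=\psi(x,0)+\sum_kB_{jk}\big(\psi(x,k)-\psi(x,0)\big),\qquad j\ge1.$$
Then $T1=1$ and $\mathbb E_{Q'}T\psi=\mathbb E_{Q''}\psi$. Also,
$$\mathbb E_{Q'}[(T\psi)^2\mid x]\le C\psi(x,0)^2+C\rho\sum_k\psi(x,k)^2\le C_1\,\mathbb E_{Q''}[\psi^2\mid x].$$
Consequently $T^{\otimes n}$ maps the $S$-component of $F_0$ under $Q''$ to the $S$-component of $T^{\otimes n}F_0$ under $Q'$. It multiplies the second moment of this component by at most $C_1^{|S|}$. Apply (4) to $U[T^{\otimes n}F_0]$. ∎

### A.3 Validating a feature

**Lemma A.3 (Validation).** *Let $g$ be a fixed scalar function, $A>0$, $\ell\ge1$ and $\varepsilon\in(0,1)$. Using $C_\varepsilon n$ observations, where $C_\varepsilon$ depends only on $K$ and $\varepsilon$, one can either discard $g$ or return a function $\tilde g$ and a vector $\hat\lambda$. With probability at least $1-\varepsilon e^{-\ell}$:*

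- *if $g$ is kept, then $\|\tilde g\|\le2A$ and $|\hat\lambda-\lambda(\tilde g)|\le\varepsilon A\sqrt\ell$;*
- *if $\|g\|\le A$, then $g$ is kept and $|\lambda(\tilde g)-\lambda(g)|\le\varepsilon A\sqrt\ell$.*

*Proof.* By scaling, take $A=1$. Set $\tau=\sqrt{m/\ell}/\varepsilon$ and $\tilde g=g\mathbb 1_{|g|\le\tau}$. If $\|g\|\le1$, then $|\lambda(\tilde g)-\lambda(g)|\le\sqrt m/\tau=\varepsilon\sqrt\ell$.

Discard $g$ if the empirical mean of $\tilde g^2$ exceeds $2$. By Chernoff's bound, discarding when $\|\tilde g\|\le1$, or keeping when $\|\tilde g\|>2$, has probability at most $\exp(-cC_\varepsilon n/\tau^2)\le\exp(-cC_\varepsilon\varepsilon^2\ell)$.

Let $\hat\lambda_k$ be $\sqrt m$ times the empirical mean of $\tilde g(x)\mathbb 1_{o=k}/\rho$. If $\|\tilde g\|\le2$, this variable has variance at most $4/\rho$ and is bounded by $\tau/\rho$. Bernstein's inequality gives
$$\mathbb P\big(|\hat\lambda_k-\lambda_k(\tilde g)|>\varepsilon\sqrt{\ell/K}\big)\le2\exp(-cC_\varepsilon\varepsilon^2\ell).$$
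Take $C_\varepsilon$ large. ∎

## B Locating the MCAR point

Let $\bar t=(1/8,\dots,1/8)$, and let $F$ and $\mu$ be as in Appendix A.1.

**Proposition B.1 (Search without logarithmic loss).** *Let $\alpha\in[0,2]$ and $\bar v\in[1,\Gamma]^K$ be known, and let $t^\star=\bar t+\alpha(v-\bar v)$. Let $\delta$ be known and at most a small constant. Suppose that*
$$|t^\star-\bar t|\le\tfrac1{40},\qquad\mu(t^\star)\ge0.9,\qquad\mu(t)\le0.1\ \text{ whenever }\ \delta\le|t-t^\star|\le\sqrt K\delta.$$
*Then a learner built from $(F,\alpha,\bar v,\delta)$ and using $Cn$ observations returns, with probability at least $0.95$, a function $g$ with $\|g\|\le1$ and $s_{\min}(\Lambda(g))\ge c/\delta$.*

*Proof.* Translate the parameter so that $\bar t=0$. Set
$$\omega=\frac1{2K+2},\qquad\tau_k=0.9-(k+1)\omega,\qquad c_0=\frac\omega{480},$$
so that $\tau_k\ge0.4$ for $k\le K$. We choose large constants $L$ and $A$, then a small constant $\varepsilon$, and finally the bound on $\delta$.

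There are $K$ rounds, each using three fresh batches of $O(n)$ observations. In each round we condition on the past and require four events, each of probability at least $1-1/(100K)$. We call such events *likely*. All of them hold together with probability at least $0.96$. If a step cannot be carried out, the learner returns $0$.

**State after $k$ rounds.** We hold orthogonal vectors $a_1,\dots,a_k$ of lengths $h_1,\dots,h_k$, and a point $b_k$ in their span. Let $V_k$ be their orthogonal complement and $\Pi_k$ the projection onto $V_k$. Initially $b_0=0$ and $h_0=\omega/\sqrt m$. Define $w_1,\dots,w_k$ by
$$t^\star=b_k+\sum_{j\le k}w_ja_j+\Pi_kt^\star.$$
Let $\mu_k(t)$ be the average of $\mu(t+\sum_{j\le k}\xi_ja_j)$ over independent uniform $\xi_j\in[-1,1]$. We maintain two properties:

(i) $h_{j-1}/4\le h_j\le\delta$ and $|w_j|\le C\varepsilon$ for $1\le j\le k$, with $C$ independent of $\varepsilon$;

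(ii) $\mu_k(t^\star+a)\ge\tau_k$ for all $a\in V_k$ with $|a|\le h_k$.

Lemma A.1 gives $|\nabla\mu|=|\mathbb E\lambda(g_t)|\le\sqrt m$. Hence $\delta\sqrt m\ge0.8$, so $h_0\le\delta$, and (ii) holds for $k=0$.

Since $\mu$ takes values in $[0,1]$, integrating over $\xi_j$ gives
$$|a_j\cdot\nabla\mu_k|\le1/2\qquad(j\le k).\tag{7}$$

**Round $k+1$: the candidates.** Apply Lemma A.1 to the first batch. Define $\hat\mu_k$ from $\hat\mu$ by the same averaging, so that it also satisfies (7).

Call $h$ *admissible* if $h\in\{\delta/2,\delta/4,\dots\}$ and $h\ge h_k/4$. Let $D=b_k+\{a\in V_k:|a|\le1/20\}$. For each admissible $h$, take nested $2^{-i}h$-nets $\mathcal N_{h,i}$ of $D$, for $i\ge0$, with at most $(C2^i/h)^K$ points.

For a segment $I\subset D$, write $\langle\cdot\rangle_I$ for the average over $t=s+\sum_{j\le k}\xi_ja_j$, with $s$ uniform on $I$. By (i), these parameters stay in the cube when $\delta$ is small. Each segment $I$ with endpoints in $\mathcal N_{h,i}$ gives a *candidate* $2^{-i/2}\langle g_t\rangle_I$, of scale $h$ and level $i$.

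**A good candidate exists.** Let $a^\star$ be a shortest vector of $V_k$ with $\mu_k(t^\star+a^\star)\le\tau_{k+1}$, and let $h^\star=|a^\star|$. If $a\in V_k$ and $|a|=\delta$, orthogonality gives $\delta\le|a+\sum\xi_ja_j|\le\sqrt K\delta$, so $\mu_k(t^\star+a)\le0.1$. With (ii), this shows that $h_k<h^\star\le\delta$. Hence some admissible $h^\circ$ lies in $(h^\star/4,h^\star/2]$.

Let $t^\circ=b_k+\Pi_kt^\star$. Both $t^\circ$ and $t^\circ+a^\star$ belong to $D$. By (i), (ii) and (7), for small $\varepsilon$,
$$\mu_k(t^\circ)-\mu_k(t^\circ+a^\star)\ge\omega-\sum_{j\le k}|w_j|\ge3\omega/4.$$
As $\mathrm{Var}\,\hat\mu_k(t)\le1/L$, for large $L$ it is likely that
$$\hat\mu_k(t^\circ)-\hat\mu_k(t^\circ+a^\star)\ge\omega/2.\tag{8}$$

Let $s_i$ and $s_i'$ be points of $\mathcal N_{h^\circ,i}$ nearest to $t^\circ$ and $t^\circ+a^\star$. Form a chain consisting of $[s_0',s_0]$ at level $0$, and of $[s_{i-1},s_i]$ and $[s'_i,s'_{i-1}]$ at each level $i\ge1$. Its segments at level $i$ have length at most $6\cdot2^{-i}h^\circ$. The chain does not depend on the current batch. By Lemma A.1 and Markov's inequality, for large $A$ it is likely that every segment of the chain satisfies
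$$\|\langle g_t\rangle_I\|\le A2^{i/4},\qquad|\langle W_t\rangle_I|\le A2^{i/4}.\tag{9}$$
Indeed, the failure probabilities sum to at most $4A^{-2}\sum_i2^{-i/2}$.

By continuity, the increments of $\hat\mu_k$ along the chain sum to the left side of (8). Since $2\sum_i2^{-i/2}<8$, some segment $I$, of some level $i$, has increment at least $2^{-i/2}\omega/16$. Its direction lies in $V_k$, so
$$|\Pi_k\langle\nabla\hat\mu\rangle_I|\ge5c_02^{i/2}/h^\circ.$$
Now use $\lambda(g_t)=\nabla\hat\mu(t)-W_t$, together with (7), (9) and $A\delta\le c_0$. The corresponding candidate $g$ satisfies
$$\|g\|\le A2^{-i/4},\qquad|\Pi_k\lambda(g)|\ge4c_0/h^\circ,\qquad|\lambda(g)\cdot a_j|\le1\quad(j\le k).\tag{10}$$

**Selecting a candidate.** On the second batch, apply Lemma A.3 to every candidate, with norm bound $A2^{-i/4}$ and $\ell=C(i+\log(1/h))$. For large $C$, the numbers $e^{-\ell}$ sum to at most $1$ over all candidates. It is therefore likely that all conclusions of the lemma hold together. For small $\varepsilon$, each error bound is at most
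$$\varepsilon A2^{-i/4}\sqrt\ell\le C\varepsilon A/h\le\frac{c_0}{2\cdot4^Kh}.$$
By (i) and admissibility, we also have $|a_j|\le4^Kh$ for $j\le k$.

*Accept* a candidate if it is kept, $|\Pi_k\hat\lambda|\ge3c_0/h$, and $|\hat\lambda\cdot a_j|\le2$ for all $j\le k$. The candidate in (10) is accepted. Choose an accepted candidate of smallest scale. Call this scale $h_{k+1}$, and call the function returned by Lemma A.3 $g_{k+1}$. Then $h_{k+1}\le h^\star/2$, and
$$\|g_{k+1}\|\le2A,\qquad|\Pi_k\lambda(g_{k+1})|\ge2c_0/h_{k+1},\qquad|\lambda(g_{k+1})\cdot a_j|\le3\quad(j\le k).$$

**Updating the state.** By (3),
$$\lambda(g_{k+1})\cdot t^\star=\alpha\big(\sqrt m\,\mathbb Eg_{k+1}-\lambda(g_{k+1})\cdot\bar v\big).$$
Estimate $\lambda(g_{k+1})$ and this number by sample means on the third batch, obtaining $\hat\lambda_{k+1}$ and $\hat\zeta$. With $n'$ observations, the mean squared errors are at most $CA^2n/n'$. For $n'/n$ a large constant, it is likely that both errors are at most $\varepsilon$. Set
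$$a_{k+1}=h_{k+1}\,\frac{\Pi_k\hat\lambda_{k+1}}{|\Pi_k\hat\lambda_{k+1}|}.$$
Then
$$\hat\lambda_{k+1}\cdot a_{k+1}\ge c_0,\qquad|\hat\lambda_{k+1}\cdot a_j|\le4\quad(j\le k),\qquad\hat\lambda_{k+1}\perp V_{k+1}.\tag{11}$$

Choose $b_{k+1}\in b_k+\mathbb Ra_{k+1}$ with $\hat\lambda_{k+1}\cdot b_{k+1}=\hat\zeta$. This leaves $w_1,\dots,w_k$ unchanged. Since $|\hat\lambda_{k+1}\cdot(t^\star-b_{k+1})|\le2\varepsilon$, (11) gives
$$c_0|w_{k+1}|\le2\varepsilon+4\sum_{j\le k}|w_j|,$$
which proves (i).

If $a\in V_{k+1}$, $|a|\le h_{k+1}$ and $|\xi|\le1$, then $a+\xi a_{k+1}$ lies in $V_k$ and has length at most $\sqrt2h_{k+1}<h^\star$. By the definition of $h^\star$, $\mu_k(t^\star+a+\xi a_{k+1})\ge\tau_{k+1}$. Averaging over $\xi$ proves (ii).

**After $K$ rounds.** Let $\hat\Lambda$ have rows $\hat\lambda_1,\dots,\hat\lambda_K$. By (11), the matrix $\hat\Lambda\,[a_1\cdots a_K]$ is triangular, with diagonal entries at least $c_0$ and other entries at most $4$ in absolute value. Its inverse therefore has norm at most $C$. As $\|[a_1\cdots a_K]\|\le\delta$, we get $s_{\min}(\hat\Lambda)\ge c/\delta$. The matrix $\Lambda(g_1,\dots,g_K)$ is within $\sqrt K\varepsilon$ of $\hat\Lambda$. Return $(g_1,\dots,g_K)/(2A\sqrt K)$. ∎

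## C Proof of Theorem 4.1

Fix $P$ as in the theorem. None of the constructions below depends on it. Let $p^\circ(x)$ be its vector of conditional class probabilities, and let $\kappa=(1+1/\Gamma)/2$.

**Step 1: testing a single mechanism.** Take $N=I$, and compare $\phi=\kappa\rho\mathbf 1$ with the mechanism whose first entry is multiplied by $1+\delta$. Even for the complete data $(x,y,r)$, the Kullback–Leibler divergence between the two samples is at most $Cm\delta^2$. The test distinguishes them, so Pinsker's inequality gives $\delta\ge c/\sqrt m$.

Let $n_\ell$ be the number of labels. Let $F_0$ accept when the given test accepts and $|n_\ell/m-\kappa|\le4/\sqrt m$. The variance of $n_\ell/m$ is at most $1/m$, and its mean is a convex combination of the $\phi_k/\rho$. Chebyshev's inequality gives
$$\mathbb EF_0\ge\tfrac{11}{16}\ \text{ if }\phi=\kappa\rho\mathbf 1,\qquad\mathbb EF_0\le\tfrac14\ \text{ if }\|\phi/\rho-\kappa\mathbf 1\|_\infty\ge C\delta.\tag{12}$$
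For the second claim, either $\max\phi_k\ge(1+\delta)\min\phi_k$, or the mean of $n_\ell/m$ is farther than $8/\sqrt m$ from $\kappa$.

**Step 2: instances as matrices.** An instance has $u=G^\top p^\circ$, where $G=N\,\mathrm{diag}(\phi/\rho)$. It satisfies
$$Gv=\mathbf 1,\qquad G\mathbf 1-\kappa\mathbf 1=N(\phi/\rho-\kappa\mathbf 1).\tag{13}$$
These matrices form a compact set $\mathcal G$. All are invertible, because $\eta<1/2$ makes $N$ strictly diagonally dominant.

Fix a stochastic matrix $N^\circ$ with positive entries and diagonal entries above $1-\eta$, and let $G^\circ=\kappa N^\circ$. For any matrix $G$ near $G^\circ$, the formulas $v=G^{-1}\mathbf 1$ and $N=G\,\mathrm{diag}(v)$ define a valid instance. So $\mathcal G$ contains a ball $\mathcal U$ around $G^\circ$ on which all entries are at least $c$.

By (1) and (5), relabeling replaces $G$ with
$$G_t=\tfrac12G\big(I+(v+t)e_1^\top\big),$$
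which is invertible. Fix $\bar G\in\mathcal G$, and set $\bar v=\bar G^{-1}\mathbf 1$, $B=\bar G_{\bar t}^{-1}G^\circ$ and $q=B\mathbf 1$. From $\bar G_{\bar t}\,q=\kappa\mathbf 1=\kappa\bar G\bar v$ we obtain
$$q+(\bar v+\bar t)q_1=2\kappa\bar v,\qquad q_1=\frac{2\kappa\bar v_1}{\bar v_1+9/8}\ge c.$$
Set $\alpha=2\kappa/q_1-1=9/(8\bar v_1)$ and $t^\star=\bar t+\alpha(v-\bar v)$. For every $G\in\mathcal G$ and every $t$,
$$G_tB\mathbf 1-\kappa\mathbf 1=\tfrac12G\big(q+(v+t)q_1-2\kappa v\big)=\tfrac{q_1}2\,G\,(t-t^\star).\tag{14}$$

When $G=\bar G$, we have $t^\star=\bar t$ and $G_{t^\star}B=G^\circ$. By continuity and compactness, $\mathcal G$ is covered by finitely many cells, each with a center $\bar G$, on which $|t^\star-\bar t|\le1/40$ and $G_tB\in\mathcal U$ whenever $|t-t^\star|\le c$. The cover depends only on $(K,\Gamma,\eta)$.

**Step 3: a learner for each cell.** Suppose that $G$ lies in the cell of $\bar G$ and $|t-t^\star|\le c$. Lemma A.2 applies with $Q'=Q_t$ and with $Q''$ the law of the instance $G_tB$. Let $F$ be the indicator that the resulting statistic exceeds $1/2$. It is a symmetric function of $Cn$ observations, and depends on neither $t$ nor $G$.

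Choose $L$ large in Lemma A.2. Then (12), (13), (14) and Chebyshev's inequality give
$$\mathbb E_{Q_{t^\star}}F\ge0.9,\qquad\mathbb E_{Q_t}F\le0.1\ \text{ whenever }\ C\delta\le|t-t^\star|\le c.$$
For small $\delta_0$, Proposition B.1 applies with $Cn$ and $C\delta$ in place of $n$ and $\delta$. With probability at least $0.95$, it returns $g$ with $\|g\|\le1$ and $s_{\min}(\Lambda(g))\ge c/\delta$.

**Step 4: choosing among the cells.** Run Step 3 for every cell. On a fresh batch, apply Lemma A.3 to each coordinate of each output, with $A=\ell=1$. Take $\varepsilon$ small enough that all conclusions hold with probability at least $0.95$.

Among the outputs with no discarded coordinate, return the truncated one whose estimated matrix has the largest $s_{\min}$. With probability at least $0.9$, it satisfies
$$\|g\|\le2\sqrt K,\qquad s_{\min}(\Lambda(g))\ge c/\delta-3\sqrt K\varepsilon\ge c/(2\delta).$$
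By (3), $\sigma(g)\ge c/(\delta\sqrt m)$. The total number of observations is a constant multiple of $n$. ∎

## D Proofs of the results of Section 5

### D.1 Bounding the learnable strength

For the lower bounds, take $N=I$ and $\phi=(\rho,\rho)$. Put a prior on finitely many $P\in\mathcal P$, all with the same law of $x$. Let $f=p^\circ_1-p^\circ_2$, and let $f'$ correspond to a second draw from the posterior given the data.

**Lemma D.1.** *(a) $\sigma^\star(n)^4\le\mathbb E\langle f,f'\rangle^2$, with the inner product of $L^2(P_x)$.*

*(b) Let $J$ be a part of the parameter that is uniform on $M$ values and independent of the rest. Suppose that any two sample laws differing only in $J$ satisfy $1+\chi^2\le\Xi$. Then $\mathbb P(J=J')\le\Xi/M$.*

*Proof.* (a) Applying the confusion matrix to $(1,-1)/\sqrt2$ gives $\sigma(g)^2\le|\mathbb E_x[gf]|^2/(2\|g\|^2)$. The posterior mean of the right side is at most half the operator norm of $\mathbb E[f\otimes f\mid\text{data}]$. The squared Hilbert–Schmidt norm of this operator is $\mathbb E[\langle f,f'\rangle^2\mid\text{data}]$. By Jensen's inequality, $0.9\,\sigma^\star(n)^2\le\frac12(\mathbb E\langle f,f'\rangle^2)^{1/2}$.

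(b) The probability equals $\mathbb E\sum_j\mathbb P(J=j\mid\text{data})^2$, which can only increase if the rest of the parameter is revealed. Given the rest, let $q_1,\dots,q_M$ be the sample densities and $\bar q$ their average. The quantity becomes $M^{-2}\sum_j\int q_j^2/\bar q$. Conclude with $1/\bar q\le M^{-1}\sum_k1/q_k$. ∎

By Theorem 4.2, if $\delta_{\rm test}(n)\le\delta$ and $\delta$ is small, then after multiplying $n$ by $L_0$,
$$m\,\sigma^\star(n)^2\ge c/\delta^2.\tag{15}$$
Conversely, (15) gives $\delta_{\rm est}(2n)\le C\delta$. Rescaling $\delta$ by a constant does not change the order of either formula in Section 5. It therefore suffices to determine when (15) holds.

### D.2 Proof of Proposition 5.1

**Lower bound.** Here $f=\tanh(\theta\cdot x/2)$, so $\sigma^\star\le\|f\|\le\nu$. Thus (15) gives $m\nu^2\ge c\delta^{-2}$.

Let $k=\min\{s,\lfloor\sqrt d/\delta\rfloor\}$, $R=\sqrt d/(k\delta)\ge1$ and $\zeta=m\nu^2/k$. Take $k$ disjoint blocks of $M=\lfloor d/k\rfloor$ coordinates. In each block, independently, give one uniformly chosen coordinate of $\theta$ the value $\nu/\sqrt k$.

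For two parameters of norm at most $1$, the $\chi^2$ divergence of one observation is at most
$$C\rho\,\mathbb E\big[((\theta-\theta')\cdot x)^2e^{|\theta'\cdot x|}\big]\le C\rho|\theta-\theta'|^2.$$
So Lemma D.1(b) applies to one block, and to a pair of blocks, with $\Xi=e^{C\zeta}$. The Gaussian covariance identity gives $|\langle f,f'\rangle|\le|\theta\cdot\theta'|/4$. Since $\theta\cdot\theta'$ is $\nu^2/k$ times the number of blocks on which the two draws agree,
$$\sigma^\star(n)^4\le\frac{\nu^4}{k^2}e^{C\zeta}\Big(\frac kM+\frac{k^2}{M^2}\Big)\le C\nu^4e^{C\zeta}\Big(\frac1d+\frac{k^2}{d^2}\Big).$$
Substituting in (15) gives $c\le\zeta e^{C\zeta}(\delta/R+R^{-2})\le2\zeta e^{C\zeta}/R$. Hence $m\nu^2\ge ck\log(1+R)$. This is the claim if $k=s$. If $k<s$, the right side is at least $c\sqrt d/\delta\ge cs\log(1+\sqrt d/(s\delta))$.

**Upper bound.** Let $m$ be at least a large constant times the stated quantity. Set $Z=m^{-1}\sum_ix_i\mathbb 1_{o_i=1}$ and $\beta=\mathbb EZ=\mathbb E[xu_1]$. By Stein's identity and $N_{11}-N_{21}\ge1-2\eta$, the vector $\beta$ is parallel to $\theta$, and $c_1\nu\le|\beta|\le\nu$ for a known constant $c_1$. The projection of $Z$ on any unit vector has variance at most $1/m$. By (2), a nonzero vector $a$ yields features $(1,a\cdot x/|a|)$ of strength at least $|a\cdot\beta|/(2|a|)$.

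If $\sqrt d\le s\delta$, take $a=Z$. With probability at least $0.9$, we have $a\cdot\beta\ge|\beta|^2/2$ and $|a|^2\le C(\nu^2+d/m)$. Therefore
$$m\sigma^2\ge c\min\{m\nu^2,\ m^2\nu^4/d\}\ge c\delta^{-2}.$$

If $\sqrt d>s\delta$, obtain $a$ from $Z$ by zeroing the entries of absolute value below $c_1\nu/(4\sqrt s)$. Let $S$ be the support of $\theta$. With probability at least $0.95$,
$$|a_S-\beta|\le\sqrt{20s/m}+c_1\nu/4\le|\beta|/2.$$
Let $n_1$ be the number of observations with $o_i=1$, so that $n_1\le50m$ with probability at least $0.98$. Given the observed labels, the entries of $Z$ outside $S$ are $\mathcal N(0,n_1/m^2)$. When $n_1\le50m$, the conditional mean of $|a_{S^c}|^2$ is thus at most
$$C(d/m)e^{-cm\nu^2/s}\le Cs^2\delta^2/m.$$
With probability at least $0.9$, we get $a\cdot\beta\ge|\beta|^2/2$ and $|a|^2\le C(\nu^2+s^2\delta^2/m)$. Therefore
$$m\sigma^2\ge c\min\{m\nu^2,\ m^2\nu^4/(s\delta)^2\}\ge c\delta^{-2}.\qquad∎$$

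### D.3 Proof of Proposition 5.2

Since $\sigma^\star\le1$, (15) requires $m\ge c\delta^{-2}$. Take $S$ uniform among the nonempty sets. Distinct parities are orthogonal, and Lemma D.1(b) applies with $\Xi=e^{Cm}$. Hence $\sigma^\star(n)^4\le e^{Cm}/(2^d-1)$, and (15) also requires $m\ge cd$.

Conversely, for each nonempty set $T$, consider $m^{-1}\sum_i\mathbb 1_{o_i=1}\prod_{j\in T}x_{ij}$. Its mean is at least $c$ if $T=S$, and is zero otherwise. If $m\ge Cd$, Bernstein's inequality and a union bound show that $S$ maximizes it with probability at least $0.9$. By (2), the corresponding parity gives strength at least $c$. So (15) holds once $m\ge C(d+\delta^{-2})$. ∎
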